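# Minimax Detection Rates for a Single Predictor in the Partial Envelope Model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Partial envelopes can reduce the asymptotic variance of an estimated coefficient vector by an arbitrarily large factor, yet the hypothesis that this vector is zero is still tested by the standard $F$-test. We determine how far that test can be improved. The setting has normal errors, $p$ predictors of which one is of interest, $r\ge4$ responses and $N=n-p\ge 2r$. We find, up to constant factors, the smallest noncentrality at which all effects with partial envelope dimension at most $u$ can be detected. The result holds in finite samples, for every $u$ and every spectrum of the error covariance matrix.

The lower bound applies even when the eigenvalues are known. It is attained by a test that uses $u$ but no knowledge of the covariance matrix. The $F$-test needs a noncentrality of order $r^{1/2}$, and every test needs order at least $\log r$. When $u=1$ and the eigenvalues follow a power law, the optimal order is $\log r+r\{\log(N/r)/N\}^{1/2}$.

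*Some key words:* Envelope model, Minimax testing, Principal components, Sample eigenvectors, Sparse alternatives.

## 1. INTRODUCTION

Building on the envelopes of Cook et al. (2010), Su & Cook (2011) proposed partial envelopes for the multivariate linear model

$$Y=\mu+\beta_1X_1+\beta_2X_2+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma), \tag{1}$$

in which the predictors are fixed and $\beta_1$ is the parameter of interest. The partial envelope $\mathcal E_\Sigma(\mathcal B_1)$ is the smallest reducing subspace of $\Sigma$ that contains $\mathcal B_1=\operatorname{span}(\beta_1)$. When its dimension $u_1$ is small, $\beta_1$ can sometimes be estimated far more precisely than by least squares.

In their example, Su & Cook took one predictor at a time. They obtained a large gain for one predictor and inferred $u_1=0$ for another, observing that their test of $u_1=0$ is the ordinary $F$-test of $\beta_1=0$. Thus the first decision in their procedure, whether the predictor has any effect, makes no use of envelope structure. In this article we ask how much that structure could contribute.

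For a single predictor of interest, $r\ge4$ and $n-p\ge2r$, we give lower and upper bounds that agree up to constants for every spectrum of $\Sigma$. Large gains in estimation come from large immaterial eigenvalues. Gains in testing are governed by a different feature: the number and size of the groups of eigenvalues that are too close together for the sample to separate their eigenvectors.

Section 2 reviews related work and gives some intuition. The bounds are stated in §3, compared with the $F$-test in §4 and evaluated for particular spectra in §5. Proofs are in the appendices.

## 2. ENVELOPES AND SPARSE ALTERNATIVES

The condition $u_1\le u$ says that $\beta_1$ is a combination of at most $u$ orthogonal eigenvectors of $\Sigma$. If $\Sigma$ were known and had distinct eigenvalues, we would be testing a normal mean against an alternative with at most $u$ nonzero coordinates. That problem is solved (Ingster, 1997; Baraud, 2002; Collier et al., 2017). The required noncentrality has order $u\log(1+r/u^2)$ when $u^2<r$, and order $r^{1/2}$ otherwise. Extensions to correlated errors, such as those of Cai et al. (2014) and Kotekal & Gao (2021), retain sparsity in a known coordinate system.

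In an envelope model the coordinate system must be estimated. Tests based on principal components are common in genetics (Liu & Lin, 2019), and Läuter (1996) showed how to make such tests exact by extracting the components from the total sum of squares matrix. He et al. (2021) studied the standard likelihood ratio test in growing dimensions. Eck & Cook (2017) and Zhang & Mai (2018) treated uncertainty about the envelope dimension at fixed parameter values. We know of no earlier minimax rate for testing against envelope alternatives.

The following heuristic suggests what the rate should depend on. Sampling noise with $N$ degrees of freedom spreads $w$ equal eigenvalues over a relative range of about $(w/N)^{1/2}$. If $w$ population eigenvalues already lie within such a range, we expect their eigenvectors to be mixed in the sample. An effect along one of them is then shared among about $w$ principal components, and a test must pay both for these $w$ degrees of freedom and for searching among the groups.

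Such spreading is known for a diagonal matrix perturbed by a Wigner matrix (Allez et al., 2014; von Soosten & Warzel, 2019; Benigni, 2020). Those results are asymptotic and assume a regular diagonal. We need finite-sample bounds for covariance matrices with arbitrary spectra, and a proof that no other use of the data can undo the mixing.

## 3. THE DETECTION RATE

### 3·1. *Definition*

Throughout, $X_1$ is a scalar, $X_2\in\mathbb R^{p-1}$, the design including the intercept has full rank, and

$$r\ge4,\qquad N=n-p\ge2r,\qquad u\in\{1,\dots,r\}. \tag{2}$$

Let $\hat R_{Y|2}$ and $\hat R_{1|2}$ be the residuals from the regressions of $Y$ and $X_1$ on $X_2$. Let $S_{Y|2}$ and $S_{1|2}$ be their sample covariance matrices, with divisor $n$. We measure an effect by the noncentrality of the $F$-test,

$$\delta=nS_{1|2}\,\beta_1^T\Sigma^{-1}\beta_1 .$$

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the eigenvalues of $\Sigma$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Call a group of $w$ indices *unresolved* if the corresponding values $\log\lambda_j$ have range at most $(w/N)^{1/2}$. Let $K(w)$ be the largest number of disjoint unresolved groups of size $w$. Then $K(1)=r$ and $K(w)\le r/w$. Define

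$$\psi=u\log\Big(1+\frac r{u^2}\Big)+u\max_{1\le w\le r}\Big[w\log\Big\{1+\frac{K(w)}{u^2}\Big\}\Big]^{1/2}. \tag{3}$$

Propositions 1 and 2 together show that $\psi$ is the minimax detection rate.

### 3·2. *Lower bound*

**PROPOSITION 1.** *For each $\alpha\in(0,1/2)$ there is a $c>0$, depending only on $\alpha$, such that the following holds under (1) and (2). Fix any $\Lambda$. Suppose that a test, possibly randomized, has level $\alpha$ for the hypothesis that $\beta_1=0$ and $\Sigma$ has spectrum $\Lambda$. Then its power is at most $2\alpha$ at some parameter value with spectrum $\Lambda$, $u_1\le u$ and $\delta\ge c\psi$.*

The proof reveals the subspace belonging to each of several unresolved groups and rotates the eigenvectors at random within it. The groups then form independent experiments. For tied eigenvalues the rotation is invisible in the covariance matrix. For distinct eigenvalues it is not, and the next lemma controls the information that the data carry about it. Here $e_1$ denotes a first coordinate vector.

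**LEMMA 1.** *There are absolute constants $c_0,c_1,C_0>0$ with the following property. Let $4\le w\le N$. Let $\Lambda_0$ be a diagonal $w\times w$ matrix whose first diagonal element is $1$ and whose diagonal elements lie between $1$ and $\exp\{c_0(w/N)^{1/2}\}$. Let $O$ be uniform on $SO(w)$, let $G$ be a $w\times N$ standard normal matrix and let $\sigma$ be a random sign, all independent. Write $P_\tau$ for the law of $O\Lambda_0^{1/2}(G+\sigma\tau e_1e_1^T)$. If $\tau^2\le c_1w$, then*

$$\int(dP_\tau/dP_0)^2\,dP_0\le\exp(C_0\tau^4/w).$$

### 3·3. *A test based on blocks of principal components*

Let $S=nS_{Y|2}/N$ have eigenvalues $\ell_1>\dots>\ell_r$ and orthonormal eigenvectors $v_i$, and put $s_i=\log\ell_i$. Let $\omega_i$ be the sample correlation between $v_i^T\hat R_{Y|2}$ and $\hat R_{1|2}$. This is the correlation in the added variable plot for the $i$th principal component. Draw $\rho>0$ independently of the data with $\rho^2\sim\chi^2_N$, and set $\xi_i=\rho\omega_i$. When $\beta_1=0$, the $\xi_i$ are independent standard normal variables and are independent of $S$; see Appendix 1.

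We group the components by their eigenvalues. A dyadic interval has the form $[2^ja,2^j(a+1))$ with integers $j$ and $a$. For a constant $\kappa\in(0,1/4]$, call a dyadic interval $I$ of length $|I|$ *crowded* if

$$\sum_{i=1}^r\{\operatorname{dist}(s_i,I)+|I|\}^{-2}\ge\kappa N. \tag{4}$$

This sum is modelled on one used by Biane (1997) to describe free convolution. Each $s_i$ lies in exactly one maximal crowded interval. A *block* is a nonempty set consisting of all indices that share such an interval. Number the blocks so that their sizes satisfy $k_1\ge k_2\ge\cdots$, and put

$$D_b=\sum_{i\in\text{block }b}(\xi_i^2-1),\qquad L_b=\log(eb/u^2),\qquad t=4\max_{b>u^2}\{(k_bL_b)^{1/2}+L_b\},$$

with $t=0$ if there are at most $u^2$ blocks. Our statistic is

$$T=\sum_{b\le u^2}D_b+\sum_{b>u^2}(D_b-t)_+ .$$

The second sum is a block version of the thresholded sums used for sparse normal means (Collier et al., 2017). Given $S$, the null distribution of $T$ involves only independent chi-squared variables with known degrees of freedom. The *block test* rejects if $T$ exceeds its conditional $1-\alpha/2$ null quantile, or if the $F$-test rejects at level $\alpha/2$.

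**PROPOSITION 2.** *For each $\alpha\in(0,1/2)$ there are constants $\kappa$ and $C$, depending only on $\alpha$, such that the following holds under (1) and (2). For every $\Sigma>0$ the block test has level $\alpha$, and it has power at least $1-\alpha$ whenever $u_1\le u$ and $\delta\ge C\psi$.*

The test does not use $\Lambda$, whereas Proposition 1 allows $\Lambda$ to be known. Ignorance of the spectrum therefore costs only a constant factor. The level is guaranteed for every $\kappa$ and $u$, and the $F$ component preserves the rate $r^{1/2}$ if $u$ is chosen too small. The randomization can be removed by rejecting when the rejection probability given the data is at least $1/2$, which at most doubles each error probability.

### 3·4. *Sample eigenvectors*

Proposition 2 rests on two properties of Wishart matrices. In both lemmas we assume (2), $\beta_1=0$ and $\Sigma=\Lambda$. We write $v_{ji}$ for the $j$th coordinate of $v_i$, so that $\sum_iv_{ji}^2=1$. The first lemma says that most of each population eigenvector is found in two blocks.

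**LEMMA 2.** *Let $0<\epsilon\le1/24$, $N\ge16/\epsilon^2$ and $\kappa=\epsilon^2/1200$. For each $j$, let $J_j$ be a union of at most two blocks that maximizes $\sum_{i\in J_j}v_{ji}^2$. Then $\mathrm E\sum_{i\notin J_j}v_{ji}^2\le100\epsilon$.*

The second says that large blocks arise mainly from unresolved groups in the population. Let $M(h)$ be the number of $s_i$ whose maximal crowded interval has length at least $h$.

**LEMMA 3.** *There are an absolute constant $c_2>0$ and a positive integer $d$, depending only on $\kappa$, with the following property. If $h\le1$ is a power of two, $Nh^2\ge d^2$ and $w=\lceil Nh^2/d^2\rceil$, then*

$$\mathrm E\,M(h)\le80\,wK(w)+16\,r\exp(-c_2Nh^2).$$

## 4. COMPARISON WITH THE $F$-TEST

The power of the $F$-test depends on the parameters only through $\delta$. Proposition 1 with $\Lambda=I_r$ therefore shows that it needs $\delta$ of order $r^{1/2}$, and this order suffices, as noted in Appendix 2. The best possible gain over the $F$-test is thus of order $r^{1/2}/\psi$.

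Taking $w=1$ in (3), and treating $u\le r^{1/4}$ and $u>r^{1/4}$ separately, shows that $\psi$ is at least a constant multiple of $\log r$. The gain is therefore $O(r^{1/2}/\log r)$, however widely the eigenvalues are spread. In contrast, the variance ratio given by Proposition 1 of Su & Cook (2011) is unbounded even for $r=2$.

**COROLLARY 1.** *Along any sequence of problems satisfying (2), the $F$-test attains the minimax rate if and only if group sizes $w$ can be chosen so that both $wK(w)/r$ and $u^2w/r$ are bounded away from zero.*

So envelope structure cannot improve the rate precisely when a fixed fraction of the eigenvalues lies in $O(u^2)$ unresolved groups. Groups of size one are allowed, which accounts for the case where $u$ is of order $r^{1/2}$ or larger.

## 5. EXAMPLES

The numerical illustration in §3·5 of Su & Cook (2011) has an immaterial covariance matrix proportional to the identity, and is favourable to envelope estimation. With that covariance structure and $u\le r/2$, at least half of the eigenvalues are equal. By Corollary 1, no test improves the rate of the $F$-test.

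The conclusion changes when the eigenvalues are spread out. We write $\asymp$ for equality up to constant factors.

**COROLLARY 2.** *Assume (2). Suppose that all gaps $\log(\lambda_j/\lambda_{j+1})$ are at least $\gamma>0$, and that they are at most $A\gamma$ along a run of at least $r/2$ consecutive eigenvalues. Put $w_0=\min\{r,1+1/(N\gamma^2)\}$. Then, with constants depending only on $A$,*

$$\psi\asymp u\log(1+r/u^2)+u\big[w_0\log\{1+r/(u^2w_0)\}\big]^{1/2}.$$

Power laws $\lambda_j=j^{-a}$ with fixed $a>0$ satisfy these conditions with $\gamma\asymp1/r$. So do eigenvalues equally spaced over a fixed compact interval in $(0,\infty)$. For these spectra the $F$-test is rate optimal if and only if $\min(N/r,r)=O(u^2)$. When $u=1$,

$$\psi\asymp\log r+r\Big\{\frac{\log(N/r)}N\Big\}^{1/2}.$$

There are then three regimes. If $N/r$ is bounded, enveloping gives no improvement in rate. If $N$ is at least of order $r^2/\log r$, the rate is $\log r$, as though $\Sigma$ were known. In between, the rate improves on that of the $F$-test but falls short of the rate for known $\Sigma$. For instance, $N=r^{3/2}$ gives $r^{1/4}(\log r)^{1/2}$.

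These are statements about rates, and we have not optimized the constants, including $\kappa$. We have not treated $r>N/2$, nonnormal errors or several predictors of interest.

## APPENDIX 1: CANONICAL FORM AND STANDARD INEQUALITIES

Rotate the $n$ observations by an orthogonal matrix whose first $p$ rows span the intercept and $X_2$, and whose next row is proportional to the residuals $\hat R_{1|2}$. The first $p$ rotated responses have unrestricted means. The others form an $r\times N$ matrix $Z$ with independent normal columns of covariance $\Sigma$. Its first column $z$ has mean $(nS_{1|2})^{1/2}\beta_1$, and its other columns have mean zero. With $V=(v_1,\dots,v_r)$,

$$S=ZZ^T/N,\qquad \omega=V^T(NS)^{-1/2}z.$$

When $\beta_1=0$, the law of $Z$ is invariant under right multiplication by orthogonal matrices. Hence $(NS)^{-1/2}z$ is independent of $S$ and is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb R^N$. The same is true of $\omega$. It follows that $\xi\sim N_r(0,I_r)$ independently of $S$, and that $\mathrm E\exp(y^T\omega)\le\exp\{\|y\|^2/(2N)\}$.

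We use the following standard facts.

(a) For $w\le N$, the singular values of a $w\times N$ standard normal matrix are all within $w^{1/2}+y$ of $N^{1/2}$, with probability at least $1-2e^{-y^2/2}$. A 1-Lipschitz function of a standard normal vector is within $y$ of its mean with at least the same probability (Davidson & Szarek, 2001).

(b) For $y>0$, $\operatorname{pr}\{\chi_k^2-k\ge2(ky)^{1/2}+2y\}\le e^{-y}$ (Laurent & Massart, 2000).

(c) In the Frobenius metric, $SO(w)$ has Ricci curvature $(w-2)/4$. Suppose a probability measure on it has density proportional to $e^{-U}$, with $(w-2)/4+\operatorname{Hess}U\ge a>0$. Then $\mathrm Ee^{F-\mathrm EF}\le e^{L^2/(2a)}$ for every $L$-Lipschitz $F$. This is the Bakry–Émery criterion followed by Herbst's argument (Anderson et al., 2010, §§2·3, 4·4). Concentration of this kind is familiar in the study of weakly coupled matrix integrals; see Collins et al. (2009).

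(d) A positive harmonic function $\phi$ on the upper half-plane satisfies Harnack's inequality,

$$\phi(q)\le\phi(q')\{2+|q-q'|^2/(\operatorname{Im}q\operatorname{Im}q')\}.$$

(e) A symmetric rank-one change in a symmetric matrix $H$ changes $\operatorname{tr}(H-\zeta)^{-1}$ by at most $1/\operatorname{Im}\zeta$ when $\operatorname{Im}\zeta>0$ (Silverstein & Bai, 1995).

When $\beta_1=0$ and $\Sigma=\Lambda$, write $Z=\Lambda^{1/2}G$, where $G$ is standard normal with rows $g_j^T$. Let $\mathcal A$ be the event that all singular values of $G$ lie in $[N^{1/2}/4,2N^{1/2}]$. By (a) and (2), with $c_2=1/1100$,

$$\operatorname{pr}(\mathcal A^c)\le2e^{-c_2N},\qquad \Lambda/16\le S\le4\Lambda\ \text{ on }\mathcal A. \tag{A1}$$

Put $H=Z^TZ/N$ and $H_j=H-\lambda_jg_jg_j^T/N$. Then $H_j$ is independent of $g_j$ and has $N-r+1$ zero eigenvalues, and its other eigenvalues interlace the $\ell_i$. Let $\iota$ be the imaginary unit and let $\zeta=e^{x+\iota\eta}$ with $0<\eta<\pi$. The Schur complement formula gives

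$$\sum_iv_{ji}^2\frac{\zeta}{\zeta-\ell_i}=\frac1{1+\lambda_jq_j},\qquad q_j=\frac1Ng_j^T(H_j-\zeta)^{-1}g_j. \tag{A2}$$

Finally, $-\operatorname{Im}\{\zeta/(\zeta-e^s)\}=\mathcal P_\eta(s-x)$, where

$$\mathcal P_\eta(y)=\frac{\sin\eta}{2\cosh y-2\cos\eta}.$$

This kernel is symmetric and unimodal, with $\mathcal P_\eta(0)\le1/\eta$ and integral $\pi-\eta$. For $\eta\le1$ its denominator is at least $(|y|+\eta)^2/3$.

## APPENDIX 2: PROOFS

*Proof of Lemma 1.* In this proof $C$ denotes absolute constants, and $Z$, $z$ and $S$ refer to the $w\times N$ matrix of the lemma. Under $P_0$, the conditional law of $O$ given $Z$ depends only on $S$. Its density is proportional to $e^{-U}$, where

$$U(O)=(N/2)\operatorname{tr}\{O(\Lambda_0^{-1}-I)O^T(S-I)\}.$$

The likelihood ratio $dP_\tau/dP_0$ is the conditional mean of $\exp(\sigma\tau z^TOe_1-\tau^2/2)$ given $Z$.

Let $O$ and $O'$ be independent draws from this conditional law, and put $a=S^{1/2}Oe_1$ and $a'=S^{1/2}O'e_1$. Unconditionally, both $N\|a\|^2$ and $N\|a'\|^2$ are $\chi^2_N$. We average over $(NS)^{-1/2}z$ as in Appendix 1 and then apply Hölder's inequality:

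$$\begin{aligned}\int(dP_\tau/dP_0)^2dP_0&\le\mathrm E\big[\exp\{\tau^2(\|a\|^2+\|a'\|^2-2)/2\}\cosh(\tau^2a^Ta')\big]\\&\le\big[\mathrm E\exp\{2\tau^2(\|a\|^2-1)\}\big]^{1/2}\big\{\mathrm E\cosh(2\tau^2a^Ta')\big\}^{1/2}.\end{aligned}$$

Take $c_1\le1/32$. The first expectation in the last line is then at most $\exp(8\tau^4/N)$.

By (a), there is an absolute constant $C_*$, valid for all $c_0\le1$, such that the event $\mathcal F=\{\|S-I\|\le C_*(w/N)^{1/2}\}$ has probability at least $1-2e^{-w}$. Along the geodesic $Oe^{yB}$, with $B$ skew-symmetric, the second derivative of $U$ has absolute value at most

$$2N\|\Lambda_0^{-1}-I\|\,\|S-I\|\,\|B\|_F^2 .$$

On $\mathcal F$ this is at most $2c_0C_*w\|B\|_F^2$. If $c_0\le1/(32C_*)$, then (c) applies with curvature bound $w/16$.

On $\mathcal F$, the function $O\mapsto a^Ta'$ is $(1+C_*)$-Lipschitz. Its mean given $S$ and $O'$ is zero, because changing the signs of the first two columns of $O$ leaves $U$ unchanged. Thus, on $\mathcal F$,

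$$\mathrm E\{\cosh(2\tau^2a^Ta')\mid S\}\le\exp(C\tau^4/w).$$

Off $\mathcal F$, use $|a^Ta'|\le W=(\|a\|^2+\|a'\|^2)/2$ and $\cosh y-1\le y^2e^{|y|}/2$. Chi-squared moments and the Cauchy–Schwarz inequality give

$$\mathrm E[1_{\mathcal F^c}\{\cosh(2\tau^2a^Ta')-1\}]\le2\tau^4\{2e^{-w}\,\mathrm E(W^4e^{4\tau^2W})\}^{1/2}\le C\tau^4e^{C\tau^2-w/2}.$$

For small enough $c_1$ this is at most $C\tau^4/w$. Combining the bounds proves the lemma. □

*Proof of Proposition 1.* We construct null and alternative mixtures whose likelihood ratio has second moment at most $\exp(\alpha^2)$. Their total variation distance is then at most $\alpha$, which proves the claim. In both mixtures, given $\Sigma$, the $p$ unrestricted means are independent $N_r(0,\lambda_1I_r-\Sigma)$ vectors. The corresponding responses are then $N_r(0,\lambda_1I_r)$ and independent of $Z$, so they can be ignored.

Take $K\ge1$ disjoint groups of eigenvalues and let $s=\min(u,K)$. Obtain $\Sigma$ from $\Lambda$ by independent uniform rotations within the groups. Under the alternative, select $s$ groups at random and add to each the signal of Lemma 1, rescaled by the square root of the group's smallest eigenvalue. Then $u_1\le u$ and $\delta=s\tau^2$.

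Suppose that the second moment for each group is at most $1+y$. The groups are independent, so the overall second moment is at most $\mathrm E(1+y)^{B}$, where $B$ is the size of the overlap of two independent selections. Hoeffding's (1963) comparison with sampling with replacement bounds this by $(1+sy/K)^s$. It therefore suffices that

$$y\le\alpha^2K/s^2. \tag{A3}$$

First take $r$ groups of size one, for which $y=\cosh\tau^2-1$. Put $a_0=\log(1+r/u^2)$ and $\tau^2=\alpha^2\max(a_0,a_0^{1/2})$. By convexity $y\le\alpha^2(e^{a_0}-1)$, so (A3) holds. This gives the classical bound

$$\delta=\alpha^2u\max(a_0,a_0^{1/2}). \tag{A4}$$

Now let $w$ attain the maximum in (3), let $K=K(w)$, and fix an integer $d_0\ge2/c_0^2$. If $w<4d_0$, then (A4) is already of order $\psi$. Otherwise put $w'=\lfloor w/d_0\rfloor\ge4$. Each unresolved group contains $d_0$ disjoint consecutive subgroups of size $w'$. One of them has logarithmic range at most

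$$(w/N)^{1/2}/d_0\le c_0(w'/N)^{1/2}.$$

We use these $K$ subgroups.

If $w'<\log(1+K/s^2)$, then $s=u$ and $w\le2d_0a_0$, so (A4) again suffices. In the remaining case set

$$\tau^4=\min(\alpha^2/C_0,c_1^2)\,w'\log(1+K/s^2).$$

Lemma 1 applies and gives $y\le(1+K/s^2)^{\alpha^2}-1$, which implies (A3). Moreover,

$$s^2\log(1+K/s^2)\ge(\log2)\,u^2\log(1+K/u^2).$$

Hence $s\tau^2$ is at least a constant multiple of the second term in (3). The better of the two constructions has $\delta\ge c\psi$. □

*Proof of Lemma 2.* Condition on all rows of $G$ except $g_j$. Let $s'_k$ be the logarithms of the $r-1$ nonzero eigenvalues of $H_j$, and put

$$\Phi(x,\eta)=\sum_k(|s_k'-x|+\eta)^{-2},\qquad \eta_0=1/(\epsilon N^{1/2})\le1/4.$$

Let $\eta(x)$ be the least $\eta\ge\eta_0$ with $\Phi(x,\eta)\le\epsilon N$. This function is 1-Lipschitz. By interlacing, for $\eta\ge\eta_0$,

$$\Phi(x,\eta)\ge\epsilon N\quad\Longrightarrow\quad\sum_i(|s_i-x|+\eta)^{-2}\ge\epsilon N-\eta^{-2}\ge\epsilon N/2. \tag{A5}$$

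Give $s_i$ the weight $v_{ji}^2$. In each of two cases we find a window that meets at most two blocks and misses conditional expected weight at most $100\epsilon$.

*Case 1: $\eta(x)>1/4$ for some $x$ with $|x-\log\lambda_j|\le2$.* We have

$$\sum_iv_{ji}^2(\ell_i/\lambda_j+\lambda_j/\ell_i)=S_{jj}/\lambda_j+\lambda_j(S^{-1})_{jj}.$$

Its conditional mean is $1+N/(N-r-1)\le4$. With $R=\log(1/\epsilon)$, the window $|s-\log\lambda_j|\le R$ therefore misses expected weight at most $4\epsilon$.

This window meets at most two dyadic intervals $I$ with $2R\le|I|<4R$. For each of them,

$$\operatorname{dist}(s_i,I)+|I|\le24R(|s_i-x|+1/4).$$

By (A5) and $R^2\le1/\epsilon$, the sum in (4) is at least $\epsilon^2N/1152$. These intervals are crowded, so each meets at most one block.

*Case 2: $\eta(x)\le1/4$ whenever $|x-\log\lambda_j|\le2$.* For such $x$, write $\eta=\eta(x)$, $\zeta=e^{x+\iota\eta}$ and $f=-\zeta q_j$. Then $Nf$ is a linear combination of $N$ independent $\chi_1^2$ variables. Its coefficients are $\zeta/(\zeta-\ell')$, where $\ell'$ runs over the eigenvalues of $H_j$.

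A zero eigenvalue has coefficient $1$. The coefficient of $e^{s_k'}$ is $1(s_k'<x)+y_k$, where

$$|y_k|^2\le3(|s'_k-x|+\eta)^{-2},\qquad|\operatorname{Im}y_k|\le3\eta(|s'_k-x|+\eta)^{-2}.$$

Thus $\sum|y_k|^2\le3\epsilon N$ and $\sum|y_k|\le N/4$. The conditional mean $\bar f$ of $f$ therefore satisfies

$$1/4\le\operatorname{Re}\bar f\le5/4,\qquad|\operatorname{Im}\bar f|\le3\epsilon\eta,\qquad\mathrm E|f-\bar f|\le3N^{-1/2}\le3\epsilon\eta.$$

The continuous function $\operatorname{Re}\zeta-\lambda_j\operatorname{Re}\bar f$ is negative at $x=\log\lambda_j-2$ and positive at $x=\log\lambda_j+2$. Fix a root $x$, which does not depend on $g_j$. At this root $\lambda_j\le4e^x$, so

$$\zeta-\lambda_jf=\iota(\operatorname{Im}\zeta)(1+\Delta),\qquad\mathrm E|\Delta|\le24\epsilon\eta/\sin\eta\le25\epsilon.$$

By (A2),

$$\sum_iv_{ji}^2\frac{(\operatorname{Im}\zeta)^2}{|\zeta-\ell_i|^2}=\operatorname{Re}\frac1{1+\Delta}\ge1-2|\Delta|.$$

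When $|\Delta|>1/2$, the last inequality holds because the left side is nonnegative. Each ratio on the left is at most $1$. If $|s_i-x|>2\eta$, then $|\ell_i-\operatorname{Re}\zeta|\ge\operatorname{Im}\zeta$ and the ratio is at most $1/2$. The window $|s-x|\le2\eta$ thus misses weight at most $4|\Delta|$, whose mean is at most $100\epsilon$.

This window meets at most two dyadic intervals $I$ with $4\eta\le|I|<8\eta$. If $\eta>\eta_0$, they are crowded by (A5), since $\operatorname{dist}(s_i,I)+|I|\le10(|s_i-x|+\eta)$. If $\eta=\eta_0$, any of them that contains some $s_i$ is crowded, since $|I|^{-2}\ge\epsilon^2N/64$. □

The proof of Lemma 3 uses the following bound, in which intervals are half-open.

**LEMMA A1.** *Assume (2), $\beta_1=0$, $\Sigma=\Lambda$ and $N^{-1/2}\le h\le1$. Let $\mathcal G$ be a set of indices such that no interval of length $h$ contains more than $k$ of the $\log\lambda_j$, $j\in\mathcal G$. Then, for an absolute constant $C_1$ and every interval $I$ of length $h$,*

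$$\mathrm E\sum_{j\in\mathcal G}\ \sum_{i:\,s_i\in I}v_{ji}^2\le C_1k.$$

*Proof.* Here $C$ denotes absolute constants. Rescale $\Lambda$ so that $I$ is centred at zero, and let $\zeta=e^{\iota h}$. The function $\phi_j(q)=-\operatorname{Im}(1+\lambda_jq)^{-1}$ is positive and harmonic on the upper half-plane. By (A2),

$$\sum_{i:\,s_i\in I}v_{ji}^2\le Ch\sum_iv_{ji}^2\mathcal P_h(s_i)=Ch\,\phi_j(q_j). \tag{A6}$$

Let $\bar q_j=\operatorname{tr}(H_j-\zeta)^{-1}/N$, $\bar q=\operatorname{tr}(H-\zeta)^{-1}/N$ and $W=\|(H_j-\zeta)^{-1}\|_F^2/N$. Conditionally on $H_j$,

$$\operatorname{Im}\bar q_j=W\sin h,\qquad\mathrm E|q_j-\bar q_j|^4\le CW^2/N^2,\qquad\operatorname{Im}q_j\ge(\sin h)\chi^2_{N-r+1}/N.$$

The last bound comes from the null space of $H_j$. By (2), $\mathrm E(N/\chi^2_{N-r+1})^2\le C$. Hence (d) and the Cauchy–Schwarz inequality give

$$\mathrm E\{\phi_j(q_j)\mid H_j\}\le\{2+C/(N\sin^2h)\}\phi_j(\bar q_j)\le C\phi_j(\bar q_j).$$

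Both $\bar q_j$ and $\bar q$ have imaginary part at least $(\sin h)/2$. By (e) they differ by at most $1/(N\sin h)$. A second use of (d) gives $\phi_j(\bar q_j)\le C\phi_j(\bar q)$.

For $\ell\ge0$, the argument of $(\ell-\zeta)^{-1}$ lies in $(0,\pi-h]$. Therefore $\bar q=-e^{-y-\iota\vartheta}$ for some real $y$ and some $\vartheta\in[h,\pi)$, and $\phi_j(\bar q)=\mathcal P_\vartheta(\log\lambda_j-y)$. By unimodality,

$$\sum_{j\in\mathcal G}\phi_j(\bar q)\le k\Big\{2\mathcal P_\vartheta(0)+h^{-1}\!\int\mathcal P_\vartheta\Big\}\le(2+\pi)k/h.$$

Summing (A6) over $j\in\mathcal G$ and taking expectations completes the proof. □

*Proof of Lemma 3.* All intervals $I$ in this proof are dyadic of length $h$. Let $n_I$ be the number of $s_i$ in $I$. Put $k_0=\kappa Nh^2/10$, call $I$ *full* if $n_I>k_0$, and let $M_0$ be the number of $s_i$ in full intervals.

We first show that $M(h)\le2M_0$. Since $1+2\sum_{l\ge1}l^{-2}<5$, the intervals that are not full contribute at most $5k_0/h^2=\kappa N/2$ to the sum in (4). Each $s_i$ contributes at most $5/h^2$ to these sums over all $I$ together. So at most $M_0/k_0$ intervals $I$ are crowded, and they contain at most $2M_0$ points. Every dyadic subinterval of a crowded interval is crowded, so these points include all those counted by $M(h)$.

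Next we show that each $s_i$ is concentrated. If $G$ and $G'$ both belong to $\mathcal A$, then $\|G'^Ty\|\le(1+4N^{-1/2}\|G-G'\|)\|G^Ty\|$ for all $y$. By the Courant–Fischer theorem, $s_i$ is an $8N^{-1/2}$-Lipschitz function of $G$ on $\mathcal A$. Extend it to all $G$ with the same constant, and let $\bar s_i$ be the mean of the extension. By (a) and (A1),

$$\operatorname{pr}(|s_i-\bar s_i|>h)\le4\exp(-c_2Nh^2). \tag{A7}$$

Choose $d\ge1600C_1/\kappa$ large enough that $4\exp(-c_2d^2)\le1/2$.

Put $k=k_0/(20C_1)$. Call $j$ *bad* if the interval containing $\log\lambda_j$ contains more than $k/2$ population values, and let $B$ be the number of bad indices. Cut each such interval into $d$ equal pieces. Each piece has length at most $(w/N)^{1/2}$, and we form as many groups of size $w$ as possible within it. Fewer than $dw\le2Nh^2/d\le k/4$ indices are left over in each interval. Thus $B\le2wK(w)$.

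Lemma A1 applies to the indices that are not bad. Since $\sum_jv_{ji}^2=1$, it gives $\mathrm En_I\le C_1k+B_I$, where

$$B_I=\mathrm E\sum_{j\text{ bad}}\ \sum_{i:\,s_i\in I}v_{ji}^2,\qquad\sum_IB_I=B.$$

Let $3I$ and $5I$ be the concentric unions of three and five intervals, and define $B_{5I}$ by summation. If $\bar s_i\in3I$, then $s_i\in5I$ with probability at least $1/2$. The number of such $i$ is therefore at most $10C_1k+2B_{5I}=k_0/2+2B_{5I}$. It follows that

$$n_I\le k_0/2+2B_{5I}+n'_I,$$

where $n'_I$ counts the $i$ with $s_i\in I$ and $|s_i-\bar s_i|>h$. For a full interval this implies $n_I\le4B_{5I}+2n'_I$. Summing and using (A7), we obtain $\mathrm EM_0\le20B+8r\exp(-c_2Nh^2)$, which proves the lemma. □

*Proof of Proposition 2.* The statement about the level follows from Appendix 1. The proof of the statement about power has four steps. Constants denoted by $C'$ depend only on $\alpha$ and may change from line to line. The constant $C$ is chosen last.

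*Step 1: reduction to a normal mean.* The $F$ statistic is distributed as $\{\chi_r^2(\delta)/r\}/\{\chi^2_{N-r}/(N-r)\}$. Since $N-r\ge r$, its logarithm is $\log(1+\delta/r)+O_p(r^{-1/2})$, uniformly in $r$, $N$ and $\delta$. Hence the $F$ component has power at least $1-\alpha$ when $\delta\ge C_Fr^{1/2}$, where $C_F$ depends only on $\alpha$. We may therefore assume that

$$C\psi\le\delta\le C_Fr^{1/2}. \tag{A8}$$

From the term $w=1$ in (3), $\psi^2\ge(\log2)\min(u^2,r)$. For large $C$, (A8) thus forces $r>u^2$. It also makes $N$ as large, and $\psi^2/N$ as small, as we wish.

The test is invariant under orthogonal transformations of $Y$. We may take $\Sigma=\Lambda$ and $\mathrm Ez=\Lambda^{1/2}\theta$, where $\theta$ has at most $u$ nonzero coordinates and $\|\theta\|^2=\delta$. Define

$$m=V^TS^{1/2}\Lambda^{-1/2}\theta.$$

Relative to the null law of $(Z,\rho)$, the alternative law $P$ has density $\exp(N^{1/2}m^T\omega-\delta/2)$. Let $Q$ have density $\exp(m^T\xi-\|m\|^2/2)$. Under $Q$, the matrix $S$ has its null distribution and $\xi\mid S\sim N_r(m,I_r)$. Moreover,

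$$\log(dP/dQ)=(N^{1/2}-\rho)m^T\omega+(\|m\|^2-\delta)/2.$$

Under $P$, we have $N^{1/2}m^T\omega\sim N(\delta,\delta)$ and $N\|m\|^2/\delta\sim\chi^2_N(\delta)$. Also $\rho$ is independent of $Z$, with $\mathrm E|\rho-N^{1/2}|\le2^{1/2}$. By (A8), $\mathrm E_P|\log(dP/dQ)|\le C_2$, where $C_2$ depends only on $C_F$. For every event $\mathcal F$, Markov's inequality gives

$$P(\mathcal F)\le\alpha/2+e^{2C_2/\alpha}Q(\mathcal F).$$

It is enough to show that $T$ fails to reject with $Q$-probability at most $3\alpha'$, where $\alpha'=(\alpha/6)e^{-2C_2/\alpha}$.

*Step 2: a fixed share of the signal lies in $2u$ blocks.* Set $\epsilon=\alpha'/204800$ and $\kappa=\epsilon^2/1200$. Let $J$ be the union of the sets $J_j$ of Lemma 2 over the $j$ with $\theta_j\ne0$, with ties in their definition broken by block number.

Changing the signs of rows of $G$ preserves the null law, $J$ and $\mathcal A$. Cross terms therefore vanish, and Lemma 2 gives

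$$\mathrm E\sum_{i\notin J}(v_i^T\theta)^2=\sum_j\theta_j^2\,\mathrm E\sum_{i\notin J}v_{ji}^2\le100\epsilon\delta.$$

With probability at least $1-\alpha'/2$, the part of $V^T\theta$ outside $J$ has norm at most $\delta^{1/2}/32$.

Next, $m^TV^T\theta=\theta^TA\theta$, where $A=\Lambda^{-1/2}S^{1/2}$. On $\mathcal A$ we have $A_{jj}\ge1/4$, by (A1) and operator monotonicity of the square root. For $j\ne k$,

$$(S^{1/2})_{jk}=-\frac1\pi\int_0^\infty y^{1/2}\{(S+y)^{-1}\}_{jk}\,dy.$$

The $\{j,k\}$ submatrix of $(S+y)^{-1}$ is the inverse of a $2\times2$ Schur complement. On $\mathcal A$, that complement has determinant at least $(y+\lambda_j/16)(y+\lambda_k/16)$. Its off-diagonal element is

$$(\lambda_j\lambda_k)^{1/2}\,g_j^T\{y(H_{jk}+y)^{-1}\}g_k/N,$$

where $H_{jk}$ is $H$ with the terms from rows $j$ and $k$ removed. This element has second moment at most $\lambda_j\lambda_k/N$. We use Minkowski's inequality and the identity

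$$\int_0^\infty\frac{y^{1/2}\,dy}{(y+a)(y+b)}=\frac{\pi}{a^{1/2}+b^{1/2}}$$

to obtain $\mathrm E(1_{\mathcal A}A_{jk}^2)\le16/N$. By sign symmetry, terms belonging to different unordered pairs are uncorrelated, so

$$\mathrm E\Big(1_{\mathcal A}\sum_{j\ne k}\theta_j\theta_kA_{jk}\Big)^2\le32\delta^2/N.$$

For large $N$, with probability at least $1-\alpha'/2$, the event $\mathcal A$ holds and $\theta^TA\theta\ge\delta/8$. On $\mathcal A$ we also have $\|m\|\le2\delta^{1/2}$. Splitting $m^TV^T\theta$ over $J$ and its complement shows that, with probability at least $1-\alpha'$,

$$\delta_J=\sum_{i\in J}m_i^2\ge\delta/256. \tag{A9}$$

*Step 3: the blocks are small enough.* Put

$$\nu^2=2\sum_{b\le u^2}k_b+u^2t^2 .$$

We show that $\nu\le C'\psi$ with probability at least $1-\alpha'$. Let $w_*=\psi^2/u^2$ and $a_0=\log(1+r/u^2)$. By (3) and $r>u^2$,

$$\log2\le a_0\le\min(w_*,w_*^{1/2}),\qquad K(w)\le u^2e^{w_*/w}.$$

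Let $C_3=\max(2d^2,1/c_2)$, and let $h_*$ be the power of two with $C_3w_*\le Nh_*^2<4C_3w_*$. By Step 1 we may assume $h_*\le1$.

Consider a power of two $h\le h_*$ with $Nh^2\ge d^2$, and write $a=(h_*/h)^2$. The integer $w$ of Lemma 3 satisfies $w_*/a\le w\le2Nh^2$, so $K(w)\le u^2e^a$. Since $a_0\le w_*^{1/2}\le a+w_*/a$, we also have

$$r\exp(-c_2Nh^2)\le u^2\exp(a_0-w_*/a)\le u^2e^a.$$

Lemma 3 gives $\mathrm EM(h)\le176Nh^2u^2e^a$. Apply Markov's inequality and sum over $a=1,4,16,\dots$. With probability at least $1-\alpha'$, simultaneously for all these $h$,

$$M(h)\le C'Nh^2u^2e^{2a}. \tag{A10}$$

A maximal crowded interval of length $h$ contains fewer than $4\kappa Nh^2\le Nh^2$ points, because its parent is not crowded. Hence $k_b>Nh^2$ implies $bk_b\le M(h)$. In addition, (A10) gives

$$\sum_{b\le u^2}k_b\le M(h_*)+u^2Nh_*^2\le C'u^2w_*.$$

For $b>u^2$ we have $L_b\le1+a_0\le C'w_*^{1/2}$. We also have $k_bL_b\le C'w_*$, as the following three cases show.

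- If $k_b>Nh_*^2$, then $k_bL_b\le bk_b/u^2\le M(h_*)/u^2\le C'w_*$.
- If $4d^2<k_b\le Nh_*^2$, choose $h$ with $Nh^2<k_b\le4Nh^2$. Then $b\le C'u^2e^{2a}$, so $k_bL_b\le C'Nh^2a\le C'w_*$.
- If $k_b\le4d^2$, then $k_bL_b\le4d^2(1+a_0)\le C'w_*$.

Thus $t^2\le C'w_*$ and $\nu\le C'\psi$.

*Step 4: conditional power.* Condition on $S$. Under the null, (b) gives $\operatorname{pr}(D_b\ge yt)\le e^{-2yL_b}$ for $b>u^2$ and $y\ge1$. Integration yields

$$\mathrm E_0(D_b-t)_+^2\le t^2(u^2/b)^2.$$

So the null variance of $T$ is at most $\nu^2$, and the critical value is at most $\mathrm E_0T+(2/\alpha)^{1/2}\nu$.

Under $Q$ the $D_b$ are independent, and each is stochastically increasing in its noncentrality. Setting $m_i=0$ outside $J$ can therefore only reduce the power. Do so, and let $T'$ be the contribution to $T$ of the blocks outside $J$. As $J$ consists of at most $2u$ blocks,

$$T\ge T'+\sum_{i\in J}(\xi_i^2-1)-2ut,\qquad\mathrm E_0T\le\mathrm ET'+2ut,\qquad|J|\le\nu^2.$$

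The variable $T'-\mathrm ET'+\sum_{i\in J}(\xi_i^2-1)$ has mean $\delta_J$ and variance at most $3\nu^2+4\delta_J$. The test rejects whenever this variable exceeds $\{4+(2/\alpha)^{1/2}\}\nu$. Since $\nu\ge1$, Chebyshev's inequality gives conditional power at least $1-\alpha'$ once $\delta_J\ge C'\nu$.

For large $C$, (A8), (A9) and Step 3 show that this last condition holds with probability at least $1-2\alpha'$. The total failure probability under $Q$ is at most $3\alpha'$. □

*Proof of Corollary 1.* The inequalities $\log(1+y)\le\min(y,y^{1/2})$ give $\psi\le2r^{1/2}$. We must decide when $\psi/r^{1/2}$ is bounded away from zero. For each $w$,

$$(\log2)\min\{wK(w),u^2w\}\le u^2w\log\{1+K(w)/u^2\}\le\min\{wK(w),(u^2wr)^{1/2}\}.$$

So the second term of (3) has order $r^{1/2}$ exactly under the stated condition. If the first term has that order, then $r/u^2$ is bounded and the condition holds with $w=1$. □

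*Proof of Corollary 2.* The function $F(w)=w\log\{1+r/(u^2w)\}$ is increasing, and $F(w)/w$ is decreasing. If $K(w)>0$, then $w\le r$ and $(w-1)\gamma\le(w/N)^{1/2}$, so $w\le4w_0$. Together with $K(w)\le r/w$, this gives the upper bound.

For the lower bound, let $w$ be the larger of $1$ and $\lfloor\min\{r/2,1/(NA^2\gamma^2)\}\rfloor$. Then $w\asymp w_0$. Any $w$ consecutive eigenvalues in the run form an unresolved group, so $K(w)\ge r/(4w)$. □
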